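# Path following without scaling for weighted projections and semi-definite programs: smoothed and worst-case complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feasible primal-dual interior point method that uses the unscaled (AHO) Newton direction and stays in a neighbourhood of the central path defined through $XS+SX$. We prove that it has polynomial smoothed complexity on all linear and convex quadratic semi-definite programs, even in the long-step neighbourhood. Namely, after a Gaussian perturbation of relative size $\eta$, the expected number of iterations for accuracy $\varepsilon$ is polynomial in the dimensions, $\eta^{-1}$ and $\log(\Lambda/\varepsilon)$. This holds for the worst starting point in the neighbourhood with eigenvalues in $[\Lambda^{-1},\Lambda]$.

Without perturbation the method is exponential, already for weighted projections to the $3\times3$ positive semi-definite cone. For $m\times m$ projections, $m\ge3$, with condition number $\kappa$ and fractional duality gap $\rho$, the worst case of the short-step method has the exact order $\sqrt{m\kappa}\log\rho^{-1}$. The known bound was $O(\sqrt m\kappa^2\log\rho^{-1})$. For the best polygonal path in the same neighbourhood, started near the central path, the exact order is $\sqrt m\kappa^{1/4}\log\rho^{-1}$.

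**Mathematics subject classification:** 90C22, 90C51, 68Q25.

**Keywords:** semi-definite, interior point, AHO direction, projection, smoothed analysis, lower bound.

## 1. Introduction

Let $\mathcal S_m$ be the space of real symmetric $m\times m$ matrices, and $\mathcal S_m^+$ the positive semi-definite cone. Let $M:\mathcal S_m\to\mathcal S_m$ be self-adjoint and positive semi-definite, and $A:\mathcal S_m\to\mathbb R^p$ linear and surjective. We consider the problem

$$\min_{X\in\mathcal S_m^+}\ \tfrac12\langle X,MX\rangle-\langle C,X\rangle\quad\text{such that}\quad AX=b. \tag{G}$$

For $M=0$ this is a linear semi-definite program (SDP). If there are no equality constraints, $M=B^*B$ is invertible and $C=B^*c$, it is the *weighted projection*

$$\min_{X\in\mathcal S_m^+}\|BX-c\|_2, \tag{P}$$

which occurs in diffusion tensor imaging [15]. In this case $\theta$ and $\Theta$ denote the smallest and largest eigenvalues of $M$, and $\kappa:=\Theta/\theta$.

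The simplest primal-dual method for (G) applies Newton's method to the condition $X\circ S=\sigma\mu I$, where $S$ is the dual variable and $X\circ S:=(XS+SX)/2$. This gives the direction of Alizadeh, Haeberly and Overton (AHO) [1]. It needs no scaling of the variables, and exists whenever $X$, $S$ and $X\circ S$ are positive definite [12]. It is therefore natural to measure centrality by $X\circ S$ as well. Kojima, Shida and Shindoh [5] proved global convergence of such a method, and local quadratic convergence under non-degeneracy and strict complementarity.

The standard polynomial bounds do not cover methods of this kind. The long-step results of [10, 11] require scalings that make $X$ and $S$ commute. Monteiro's result [7] includes the AHO direction, but for short steps in a narrow neighbourhood defined by the eigenvalues of $XS$.

Valkonen [15] analysed the fully unscaled method on (P). He proved that $O(\sqrt m\kappa^2\log\rho^{-1})$ iterations in the short-step neighbourhood reduce the duality gap by the factor $\rho$. He also treated the semi-long-step neighbourhood, but not the long-step one. His bounds are exponential in the size of the data. Yet in his experiments the median iteration count only grew from 49 to 100 as $\kappa$ grew from $1$ to $10^4$. This leaves two questions. Is the method really exponential? If it is, why is this not seen on random data?

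In this paper we show that the method is exponential in the worst case, and polynomial in the smoothed sense of Spielman and Teng [13]. Our main result, Theorem 4.1, applies to all problems (G) and all three neighbourhoods. For fixed parameters of the method, it bounds the expected number of iterations by

$$O\big(m^4(m^{3/2}+L)\,L\,(\eta^{-1}+m+\sqrt q)\big),\qquad L:=\log(2\Lambda/\varepsilon).$$

Here $\eta$ is the relative size of a Gaussian perturbation of a data matrix with $q$ rows, and $\varepsilon$ is the target accuracy. The starting point is any feasible point of the neighbourhood with eigenvalues in $[\Lambda^{-1},\Lambda]$. The perturbation may be added to the constraint and cost matrices of a linear SDP. It may also be multiplicative, $B\mapsto B(\mathrm{Id}+\eta\Gamma)$. In the latter case the perturbed problem can remain arbitrarily ill-conditioned, but $\kappa$ does not appear in the bound.

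For (P) we also determine the worst-case dependence on $\kappa$. Let $m\ge3$, let the width $\gamma$ of the neighbourhood be fixed, and let $\kappa$ and $\rho^{-1}$ be large. By Theorems 5.1–5.3, the number of steps divided by $\log\rho^{-1}$ has the following order.

| Neighbourhood | The method of [15], with or without line search | Best polygonal path from a nearly central point |
|---|---|---|
| short-step, $\sigma=1-\gamma/\sqrt m$ | $\sqrt m\,\kappa^{1/2}$ | $\sqrt m\,\kappa^{1/4}$ |
| semi-long-step, $\sigma$ fixed | $m\,\kappa^{1/2}$ | $\sqrt m\,\kappa^{1/4}$ |
| long-step, $\sigma$ fixed | between $\kappa^{1/2}$ and $m\,\kappa^{1/2}$ | between $\kappa^{1/4}$ and $\sqrt m\,\kappa^{1/4}$ |

The lower bounds in the last column hold for any choice of search directions. They concern the neighbourhoods defined by $X\circ S$, and so do not conflict with [7].

Earlier probabilistic analyses in conic optimisation treat condition numbers of feasibility problems [3, 4], or exact feasibility decisions [16]. They rely on algorithms whose cost per digit is already polynomial, whereas for us that cost is the issue. We bound the step length through two sensitivity operators of the central path. We then dominate these by divergences of bounded fields on the space of data, to which Gaussian integration by parts applies, as in Stein's risk estimate [14]. Counting the edges of arbitrary polygonal paths follows [2]. The $\sqrt\mu$ behaviour of degenerate problems, which our hard instance uses, is familiar from [9].

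Section 2 contains the estimates for the Newton direction, and Section 3 describes the method. We prove the smoothed bound in Section 4 and the worst-case bounds in Section 5.

## 2. Optimality conditions and Newton directions

We write $n:=m(m+1)/2$. The norm $\|\cdot\|$ is the Frobenius norm of a matrix, and the operator norm of a linear map on $\mathcal S_m$. For $X>0$ we set $\|U\|_X:=\|X^{-1/2}UX^{-1/2}\|$. If $0<X\le tX'$, then $\|U\|_{X'}\le t\|U\|_X$.

The linear part of the optimality conditions for (G) defines the affine space

$$\mathcal F:=\{(X,S)\mid AX=b,\ MX-S-C\in\operatorname{ran}A^*\}.$$

Its direction space $\mathcal F_0$ has dimension $n$, and $\langle U,V\rangle=\langle U,MU\rangle\ge0$ for $(U,V)\in\mathcal F_0$. For (P) we have $V=MU$, so that $\theta\|U\|^2\le\langle U,V\rangle$ and $\|V\|^2\le\Theta\langle U,V\rangle$. Hence, for (P),

$$\|U\|\|V\|\le\sqrt\kappa\,\langle U,V\rangle,\qquad (U,V)\in\mathcal F_0. \tag{2.1}$$

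We put $\mu=\mu(X,S):=\langle X,S\rangle/m$.

Suppose that $\mathcal F$ contains a positive definite pair $(X^0,S^0)$. On $\{AX=b\}$ the objective is then at least $\langle S^0,X\rangle$ plus a constant. After adding the barrier $-\tau\log\det X$, it therefore has a unique minimiser $X_\tau$ for each $\tau>0$. With $S_\tau:=\tau X_\tau^{-1}$, the pairs $(X_\tau,S_\tau)\in\mathcal F$ form the *central path*. From $\langle X-X_\tau,S-S_\tau\rangle\ge0$ we get

$$\langle X,S_\tau\rangle+\langle X_\tau,S\rangle\le m(\mu+\tau),\qquad (X,S)\in\mathcal F. \tag{2.2}$$

Let $HU:=\tau X_\tau^{-1}UX_\tau^{-1}$ be the Hessian of the barrier. Then

$$\langle U,HU\rangle=\tau\|U\|^2_{X_\tau}\quad\text{and}\quad\langle V,H^{-1}V\rangle=\tau\|V\|^2_{S_\tau}.$$

We define $PZ$ as the unique $U\in\ker A$ with $(M+H)U-Z\in\operatorname{ran}A^*$. The operator $P$ is self-adjoint, and

$$\langle Z,PZ\rangle=\max_{AU=0}\big(2\langle Z,U\rangle-\langle U,(M+H)U\rangle\big).$$

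Thus $0\le P\le H^{-1}$, and $Q:=H-HPH$ satisfies $0\le Q\le H$. The quantity

$$\chi(\tau):=\sqrt{\|P\|\|Q\|}$$

will act as a local substitute for $\sqrt\kappa$, through the following counterpart of (2.1).

**Lemma 2.1.** *Every $(U,V)\in\mathcal F_0$ satisfies*

$$\|U\|^2\le\|P\|\big(\langle U,V\rangle+\tau\|U\|^2_{X_\tau}\big),\qquad \|V\|^2\le\|Q\|\big(\langle U,V\rangle+\tau\|V\|^2_{S_\tau}\big).$$

*Proof.* By definition, $P(V+HU)=U$. Consequently $Q(U+H^{-1}V)=V$. It remains to apply the inequality $\|PZ\|^2\le\|P\|\langle Z,PZ\rangle$, and the same inequality for $Q$. □

For a right-hand side $R\in\mathcal S_m$, the unscaled Newton system at $(X,S)$ is

$$(\Delta X,\Delta S)\in\mathcal F_0,\qquad X\circ\Delta S+S\circ\Delta X=R. \tag{N}$$

The next proposition is a quantitative form of the existence result of [12].

**Proposition 2.1.** *Suppose $X,S>0$ and $T:=X\circ S\ge\nu I$ for some $\nu>0$. Then (N) has a unique solution. If $K\in\mathcal S_m$ solves $X\circ K=\Delta X$, then*

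$$\langle\Delta X,\Delta S\rangle+\nu\|\Delta X\|_X^2\le\langle K,R\rangle, \tag{2.3}$$

$$\|K\|\le\|\Delta X\|_X,\qquad \|X^{-1/2}KX^{1/2}\|\le\sqrt2\,\|\Delta X\|_X. \tag{2.4}$$

*Moreover, with $d^2:=\operatorname{tr}(RT^{-1}R)$,*

$$\langle\Delta X,\Delta S\rangle\le d^2/2,\qquad \langle\Delta X,\Delta S\rangle+\nu\|\Delta X\|_X^2\le2d^2. \tag{2.5}$$

*The same estimates hold with the roles of $X$ and $S$ exchanged.*

*Proof.* If $XSv=tv$ for a real unit vector $v$, then $t=v^\top Tv$. So the eigenvalues of $XS$ lie between the extreme eigenvalues of $T$. In particular, $S\ge\nu X^{-1}$.

Consider any solution of (N). In a basis where $X=\operatorname{diag}(x_i)$, we have $\Delta X_{ij}=(x_i+x_j)K_{ij}/2$. Therefore

$$\|\Delta X\|_X^2=\sum_{i,j}\frac{(x_i+x_j)^2}{4x_ix_j}K_{ij}^2=\tfrac12\|K\|^2+\tfrac12\operatorname{tr}(X^{-1}KXK),$$

which gives (2.4). Expanding the products shows that

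$$g:=\langle S\circ K,X\circ K\rangle=\tfrac12\operatorname{tr}(KTK)+\tfrac12\operatorname{tr}(SKXK)\ge\nu\|\Delta X\|_X^2.$$

The inner product of the equation in (N) with $K$ reads

$$\langle\Delta X,\Delta S\rangle+g=\langle K,R\rangle.$$

This proves (2.3). By the Cauchy–Schwarz inequality, $\langle K,R\rangle\le d\sqrt{\operatorname{tr}(KTK)}\le d\sqrt{2g}$. Thus

$$0\le\langle\Delta X,\Delta S\rangle\le d\sqrt{2g}-g\le d^2/2.$$

It follows that $g\le2d^2$ and $\langle K,R\rangle\le2d^2$, proving (2.5).

The argument is symmetric in $X$ and $S$. For $R=0$ it gives $\Delta X=\Delta S=0$. As $\dim\mathcal F_0=n$, the system is uniquely solvable. □

## 3. The method and its step lengths

Let $\|V\|_F:=\|V\|$, let $\|V\|_2$ be the spectral norm, and put $\|V\|_{-\infty}:=-\lambda_{\min}(V)$. For $\gamma\in(0,1)$ and $\bullet\in\{F,2,-\infty\}$, the short-step, semi-long-step and long-step neighbourhoods of [15] are

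$$\mathcal N_\bullet(\gamma):=\{(X,S)\in\mathcal F\mid X,S>0,\ \|X\circ S-\mu I\|_\bullet\le\gamma\mu\}.$$

They increase in this order, and $X\circ S\ge(1-\gamma)\mu I$ in each of them.

**Algorithm 3.1.** Choose $\bullet$, $\gamma\in(0,1)$, $\sigma\in(0,m/(m+\gamma)]$ and a starting point $(X^0,S^0)\in\mathcal N_\bullet(\gamma)$. Repeat the following steps at the current point $(X,S)$ until $\mu$ is small enough.

1. Solve (N) with $R=\sigma\mu I-X\circ S$.
2. Set $\bar\alpha:=\min\{1,\sigma\gamma\mu/(2\|\Delta X\|\|\Delta S\|)\}$.
3. Move to $(X^+,S^+):=(X,S)+\alpha(\Delta X,\Delta S)$, for any $\alpha\in[\bar\alpha,1]$ such that

$$(X^+,S^+)\in\mathcal N_\bullet(\gamma)\quad\text{and}\quad\mu^+\le\big(1-\alpha(1-\sigma)/2\big)\mu. \tag{3.1}$$

The choice $\alpha=\bar\alpha$ gives [15, Algorithm 4.1]. The largest admissible $\alpha$ with $\bullet=-\infty$ gives the usual long-step rule. The following lemma is essentially [15, Lemmas 4.1 and 4.2].

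**Lemma 3.1.** *The step $\alpha=\bar\alpha$ satisfies (3.1).*

*Proof.* With $Z:=\Delta X\circ\Delta S$, every $\alpha\in[0,1]$ gives

$$X^+\circ S^+=(1-\alpha)X\circ S+\alpha\sigma\mu I+\alpha^2Z,\qquad \mu^+\ge(1-\alpha+\alpha\sigma)\mu, \tag{3.2}$$

because $\operatorname{tr}Z\ge0$. For $\alpha\le\bar\alpha$, both $\alpha^2\|Z\|$ and $\alpha^2\operatorname{tr}Z$ are at most $\alpha\sigma\gamma\mu/2$. Hence

$$\|X^+\circ S^+-\mu^+I\|_\bullet\le(1-\alpha)\gamma\mu+\alpha^2\|Z\|\le\gamma\mu^+.$$

In particular, $X^+\circ S^+>0$ for all $\alpha\in[0,\bar\alpha]$. Neither factor can then have a null vector, so both remain positive definite. The second condition in (3.1) follows from $\sigma\gamma/m\le1-\sigma$. □

Let $t_i\ge(1-\gamma)\mu$ be the eigenvalues of $X\circ S$. For the right-hand side in Step 1, the quantity $d$ of Proposition 2.1 satisfies

$$d^2=\sum_i\frac{(\sigma\mu-t_i)^2}{t_i}\le\Big(1-2\sigma+\frac{\sigma^2}{1-\gamma}\Big)m\mu\le\frac{m\mu}{1-\gamma}. \tag{3.3}$$

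We can now bound the cost of halving $\mu$ in terms of a single central point. This removes all dependence on the history of the iterates, which is essential for the probabilistic analysis.

**Proposition 3.1.** *For every $\tau>0$, the number of iterations of Algorithm 3.1 that start with $\mu\in(\tau/2,\tau]$ is at most*

$$1+\frac2{1-\sigma}\Big(1+\frac{32m^3\chi(\tau)}{\sigma\gamma(1-\gamma)^2}\Big).$$

*Proof.* For such an iterate, (2.2) gives $\operatorname{tr}(X_\tau^{-1}X)\le2m$, and so $X\le2mX_\tau$. Therefore $\tau\|\Delta X\|^2_{X_\tau}\le8m^2\mu\|\Delta X\|_X^2$. By (2.5) with $\nu=(1-\gamma)\mu$, and by (3.3),

$$\langle\Delta X,\Delta S\rangle+\tau\|\Delta X\|^2_{X_\tau}\le\frac{16m^3\mu}{(1-\gamma)^2}.$$

The same bound holds with $\|\Delta S\|_{S_\tau}$ in place of $\|\Delta X\|_{X_\tau}$. Lemma 2.1 now yields

$$\|\Delta X\|\|\Delta S\|\le\frac{16m^3\mu\,\chi(\tau)}{(1-\gamma)^2}.$$

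Thus $1/\bar\alpha$ is at most the bracket in the statement. By (3.1), each iteration decreases $\log\mu$ by at least $\bar\alpha(1-\sigma)/2$, and the claim follows. □

## 4. Convergence for perturbed data

We fix a symmetric positive semi-definite $M_0\in\mathbb R^{q\times q}$, a matrix $A_0\in\mathbb R^{p\times q}$ of rank $p\le n$, and vectors $c_0\in\mathbb R^q$, $b\in\mathbb R^p$. No bounds are imposed on them. For a linear map $W:\mathcal S_m\to\mathbb R^q$, we consider (G) with

$$M=W^*M_0W,\qquad C=W^*c_0,\qquad A=A_0W. \tag{$\mathrm G_W$}$$

The map is random:

$$W=\bar W+\eta\Gamma,\qquad\|\bar W\|\le1,\quad\eta>0, \tag{4.1}$$

where $\Gamma$ has independent standard normal entries in orthonormal bases. Then $A$ is almost surely surjective. The model includes the following cases.

- *Multiplicative perturbation of any problem (G).* Take $q=n$ and $\bar W=\mathrm{Id}$. In (P) this replaces $B$ by $B(\mathrm{Id}+\eta\Gamma)$.
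- *Additive perturbation of a linear SDP.* Take $q=p+1$ and $M_0=0$. Let $A_0$ select the first $p$ coordinates and $c_0$ the last one. The rows of $W$ are then the constraint matrices and $C$.
- *Additive perturbation of $B$ in (P).* Take $p=0$, $M_0=I$, $c_0=c$ and $W=B$.

Appending rows to $W$ on which the problem does not depend, we may assume that $q\ge n$. The open set $\Omega$ of injective maps $W$ then has probability one.

We fix an orthonormal basis $e_1,\dots,e_n$ of $\mathcal S_m$ with $e_1=e:=I/\sqrt m$, and write $(u\otimes v)Z:=\langle v,Z\rangle u$. For an operator $E$ on $\mathcal S_m$, let $\partial_E$ denote differentiation with respect to $W$ in the direction $WE$. If $\Psi(W)$ is an operator on $\mathcal S_m$, we set

$$\operatorname{Div}\Psi:=\sum_{i,j}\partial_{e_i\otimes e_j}\langle e_i,\Psi e_j\rangle.$$

We also define

$$\Sigma:=\eta^{-1}W^*\Gamma-q\,\mathrm{Id}=\eta^{-1}\bar W^*\Gamma+(\Gamma^*\Gamma-q\,\mathrm{Id}).$$

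The two summands are uncorrelated, one being odd and the other even in $\Gamma$. For fixed unit vectors $u,v$ we therefore have

$$\mathbb E\langle u,\Sigma v\rangle^2=\eta^{-2}\|\bar Wu\|^2+q(1+\langle u,v\rangle^2)\le\beta^2,\qquad\beta:=\sqrt{\eta^{-2}+2q}. \tag{4.2}$$

**Lemma 4.1.** *Suppose $\Psi$ is bounded and continuously differentiable on $\Omega$, with $\operatorname{Div}\Psi\ge0$. Then $\mathbb E\operatorname{Div}\Psi\le\mathbb E|\operatorname{tr}(\Sigma^*\Psi)|$.*

*Proof.* The function $\varphi(W):=\log\operatorname{tr}\big(W^*W+(W^*W)^{-1}\big)$ has compact sublevel sets in $\Omega$, and $|\partial_E\varphi|\le2\|E\|$. Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\zeta_k:=\zeta(\varphi/k)$.

The vector field $W\mapsto\zeta_kW\Psi$ has compact support in $\Omega$. Its Euclidean divergence is

$$\zeta_k\,(q\operatorname{tr}\Psi+\operatorname{Div}\Psi)+\partial_\Psi\zeta_k.$$

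By Gaussian integration by parts, this has the same expectation as $\eta^{-1}\zeta_k\operatorname{tr}(\Gamma^*W\Psi)$. Since $\partial_\Psi\zeta_k=O(1/k)$ uniformly, we obtain

$$\mathbb E[\zeta_k\operatorname{Div}\Psi]=\mathbb E[\zeta_k\operatorname{tr}(\Sigma^*\Psi)]+O(1/k).$$

Fatou's lemma gives the claim. □

The following proposition is the main estimate of the paper. It turns a deterministic bound $D$ on $\chi$ into a bound of order $\log D$ in expectation.

**Proposition 4.1.** *Let $\tau>0$ and $D\ge1$. Let $\mathcal E$ be the event that $(\mathrm G_W)$ has a central path and that $\|P\|,\|Q\|\le D$ at $\tau$. Then*

$$\mathbb E[\chi(\tau)1_{\mathcal E}]\le\beta\,(10m^{5/2}+m\log D).$$

*Proof.* We write $(X,S)$ for $(X_\tau,S_\tau)$, and define

$$r:=\frac{\operatorname{tr}S}{\operatorname{tr}X},\qquad w(r):=\min\{1,Dr,D/r\},\qquad\Phi:=w(r)\big(r\|P\|+r^{-1}\|Q\|\big).$$

We set $\Phi:=0$ if there is no central path.

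If $D^{-1}\le r\le D$, then $\chi\le\Phi/2$ by the arithmetic–geometric mean inequality. On $\mathcal E$ we have $\chi^2\le D\|Q\|\le\Phi$ if $r<D^{-1}$, and $\chi^2\le D\|P\|\le\Phi$ if $r>D$. In all cases $\chi1_{\mathcal E}\le(1+\Phi)/2$. As $\beta\ge1$, it suffices to prove

$$\mathbb E\,\Phi\le16m^{5/2}\beta+2m\beta(1+\log D). \tag{4.3}$$

*Step 1: derivatives of the central point.* Until Step 4, assume that $p=0$ and $M_0>0$. The central point then exists for all $W\in\Omega$ and depends smoothly on $W$. It is determined by

$$S=W^*(M_0WX-c_0)=\tau X^{-1}.$$

Here $P=(M+H)^{-1}$ and $Q=HPM$. Differentiation gives

$$\partial_ES=E^*S+M(EX+\partial_EX)=-H\,\partial_EX.$$

For $E=u\otimes v$ this means that

$$\begin{aligned}\partial_{u\otimes v}X&=-\langle u,S\rangle Pv-\langle v,X\rangle PMu,\\ \partial_{u\otimes v}S&=\langle u,S\rangle HPv+\langle v,X\rangle Qu.\end{aligned} \tag{4.4}$$

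*Step 2: three fields.* The operators $PM$ and $HP$ in (4.4) may be large and have no sign. We choose fields in whose divergences they cancel. Since $\int_0^\infty w(r)\,dr/r=2+2\log D$, there is a $C^1$ function $h$ with $rh'(r)=w(r)$ and $|h|\le1+\log D$. Let

$$\Psi_1:=-e\otimes\frac X{\|X\|},\qquad\Psi_2:=\frac S{\|S\|}\otimes e,\qquad\Psi_3:=h(r)\,e\otimes e.$$

Denote by $\Pi_X$ and $\Pi_S$ the orthogonal projections of $\mathcal S_m$ onto $X^\perp$ and $S^\perp$. By (4.4),

$$\begin{aligned}\operatorname{Div}\Psi_1&=\frac1{\|X\|}\sum_j\big\langle\Pi_Xe_j,\ \langle e,S\rangle Pe_j+\langle e_j,X\rangle PMe\big\rangle\\&=\frac{\langle e,S\rangle}{\|X\|}\operatorname{tr}(\Pi_XP)\ \ge\ \frac r{\sqrt m}\operatorname{tr}(\Pi_XP).\end{aligned} \tag{4.5}$$

Here we used $\sum_j\langle e_j,X\rangle\Pi_Xe_j=\Pi_XX=0$, and then $\|X\|\le\operatorname{tr}X$. In the same way,

$$\operatorname{Div}\Psi_2=\frac{\langle e,X\rangle}{\|S\|}\operatorname{tr}(\Pi_SQ)\ge\frac1{r\sqrt m}\operatorname{tr}(\Pi_SQ). \tag{4.6}$$

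For the third field, self-adjointness gives $\langle e,HPe\rangle+\langle e,PMe\rangle=\langle e,P(H+M)e\rangle=1$. Thus

$$\operatorname{Div}\Psi_3=w(r)\,\partial_{e\otimes e}\log r=w(r)\big(1+r\langle e,Pe\rangle+r^{-1}\langle e,Qe\rangle\big). \tag{4.7}$$

All three divergences are non-negative. Lemma 4.1, (4.2) and $n\le m^2$ now give

$$\mathbb E\operatorname{Div}\Psi_1\le\mathbb E\|\Sigma^*e\|\le m\beta,\qquad\mathbb E\operatorname{Div}\Psi_2\le\mathbb E\|\Sigma e\|\le m\beta,\qquad\mathbb E\operatorname{Div}\Psi_3\le\beta(1+\log D). \tag{4.8}$$

*Step 3: recovering the norms.* We write a unit vector $v\in\mathcal S_m$ as $v=v'+te$, where $t:=\langle v,X\rangle/\langle e,X\rangle$. Then $v'\perp X$, $|t|\le\sqrt m$ and $\|v'\|\le2\sqrt m$. Since $P\ge0$, we have $\langle v,Pv\rangle\le2\langle v',Pv'\rangle+2t^2\langle e,Pe\rangle$. It follows that

$$\|P\|\le8m\operatorname{tr}(\Pi_XP)+2m\langle e,Pe\rangle.$$

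The corresponding bound holds for $Q$ and $\Pi_S$. By (4.5)–(4.7) and $w\le1$,

$$\Phi\le8m^{3/2}(\operatorname{Div}\Psi_1+\operatorname{Div}\Psi_2)+2m\operatorname{Div}\Psi_3.$$

Together with (4.8), this proves (4.3) when $p=0$ and $M_0>0$.

*Step 4: the general case.* For $\xi>0$ we drop the equality constraints, and replace $M_0$ and $c_0$ by

$$M_0+\xi I+\xi^{-1}A_0^\top A_0\quad\text{and}\quad c_0+\xi^{-1}A_0^\top b.$$

The resulting variable $\Phi_\xi$ satisfies (4.3). The central point of the new problem is characterised by the system

$$(M+\xi W^*W)X-\tau X^{-1}-A^*y=C,\qquad AX+\xi y=b,\qquad X>0.$$

At $\xi=0$ the same system characterises the central point of $(\mathrm G_W)$.

Fix $W\in\Omega$ such that $A$ is surjective and the latter point exists. The Jacobian in $(X,y)$ is invertible at $\xi=0$, because $M+H>0$. Both for $\xi=0$ and for $\xi>0$, the upper left block of its inverse is the operator $P$ of the respective problem. By the implicit function theorem, $X$, $S$, $P$ and $Q$ are therefore continuous at $\xi=0$, and $\Phi_\xi\to\Phi$. For almost all other $W$ we have $\Phi=0$. Fatou's lemma proves (4.3). □

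Combining Propositions 3.1 and 4.1, we arrive at the smoothed complexity bound.

**Theorem 4.1.** *Consider $(\mathrm G_W)$ with $W$ as in (4.1). Fix the parameters $\bullet$, $\gamma$, $\sigma$ of Algorithm 3.1. Let $\Lambda\ge1$, $\varepsilon\in(0,1]$ and $L:=\log(2\Lambda/\varepsilon)$.*

*Let $N(W)$ be the largest number of iterations needed to reach $\mu\le\varepsilon$, over all admissible step lengths and all starting points in $\mathcal N_\bullet(\gamma)$ with $\Lambda^{-1}I\le X^0,S^0\le\Lambda I$. Set $N(W):=0$ if there is no such point. Then, for an absolute constant $c_1$,*

$$\mathbb E\,N(W)\le c_1\,\frac{m^4(m^{3/2}+L)\,L}{\sigma(1-\sigma)\gamma(1-\gamma)^2}\,\big(\eta^{-1}+m+\sqrt q\big).$$

*Proof.* The sets $\{N\ge j\}$ are semi-algebraic, so $N$ is measurable. Every permitted starting point has $\mu^0\le\Lambda^2$. Each iteration thus starts with $\mu\in(\tau/2,\tau]$ for one of the $O(L)$ deterministic values $\tau=2^{-j}\Lambda^2>\varepsilon$, $j\ge0$.

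Suppose that a starting point exists. Applying (2.2) to it, we find $\operatorname{tr}X_\tau+\operatorname{tr}S_\tau\le2m\Lambda^3$ for each such $\tau$. Therefore

$$\|P\|\le\|H^{-1}\|=\|X_\tau\|_2^2/\tau\le D,\qquad\|Q\|\le\|H\|=\|S_\tau\|_2^2/\tau\le D,$$

with $D:=4m^2\Lambda^6/\varepsilon$. So the event $\mathcal E$ of Proposition 4.1 occurs at each of these $\tau$.

We sum the bound of Proposition 3.1 over $\tau$ and take expectations. Finally, $\log D=O(\log m+L)$, and $\beta=O(\eta^{-1}+m+\sqrt q)$ when the appended rows are taken into account. □

**Remark 4.1** (Starting points for (P))**.** For (P), the central point with $\tau=1$ satisfies

$$\theta\|X\|^2\le m+\|C\|\|X\|,\qquad\|S\|\le\Theta\|X\|+\|C\|,\qquad S=X^{-1}.$$

It is thus a permitted starting point as soon as $\Lambda$ exceeds a fixed polynomial in $m$, $\Theta$, $\theta^{-1}$ and $\|C\|$, evaluated at the perturbed data. The conditioning of $M$ therefore enters Theorem 4.1 only through a logarithm. This is consistent with the slow growth reported in [15, Table 5].

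## 5. The worst case

We now restrict attention to (P), and count the steps needed to reach $\mu\le\rho\mu^0$ for $\rho\in(0,1)$.

**Upper bounds.** We begin with Algorithm 3.1.

**Theorem 5.1.** *On (P), in each of the three neighbourhoods, Algorithm 3.1 needs at most*

$$\Big\lceil\frac{2m\sqrt\kappa\,\log\rho^{-1}}{\sigma(1-\sigma)\gamma(1-\gamma)}\Big\rceil$$

*iterations. If $\bullet=F$ and $\sigma=1-\gamma/\sqrt m$, it needs at most $\lceil4\gamma^{-1}(1-\gamma)^{-2}\sqrt{m\kappa}\log\rho^{-1}\rceil$ iterations.*

*Proof.* By (2.1) and (2.5), $\bar\alpha\ge\min\{1,\sigma\gamma\mu/(\sqrt\kappa d^2)\}$. With (3.3) this gives

$$\bar\alpha\ge\frac{\sigma\gamma(1-\gamma)}{m\sqrt\kappa}. \tag{5.1}$$

In the short-step case, $\|R\|^2=(1-\sigma)^2m\mu^2+\|X\circ S-\mu I\|^2\le2\gamma^2\mu^2$. Hence $d^2\le2\gamma^2\mu/(1-\gamma)$ and $\bar\alpha\ge(1-\gamma)^2/(2\sqrt\kappa)$. Both claims now follow from (3.1). □

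The exponent of $\kappa$ can be halved without scaling and without leaving the neighbourhood. We take full Newton steps towards nearby targets, as in [7]. The targets lie on a weighted path of the kind studied in [6, 8].

**Theorem 5.2.** *Consider (P). Let $\bullet\in\{F,2\}$ and $(X^0,S^0)\in\mathcal N_\bullet(\gamma/2)$. Put*

$$\delta:=\frac{\sqrt\gamma}{100\,\kappa^{1/4}},\qquad h:=\frac\delta{12\sqrt m},\qquad T_i:=(1-h)^i\,X^0\circ S^0.$$

*At $(X^i,S^i)$, solve (N) with $R=T_{i+1}-X^i\circ S^i$ and take the full step. The resulting polygonal path lies in $\mathcal N_\bullet(\gamma)$. It reaches $\mu\le\rho\mu^0$ within $\lceil1200\sqrt{m/\gamma}\,\kappa^{1/4}\log(2/\rho)\rceil$ steps.*

*Proof.* Let $\tau_i:=(1-h)^i\mu^0$, so that $\frac12\tau_iI\le T_i\le\frac32\tau_iI$. We show by induction that $X^i,S^i>0$ and $X^i\circ S^i=T_i+Z_i$, where $Z_i=U\circ V$ for some $(U,V)\in\mathcal F_0$ with

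$$\|U\|_{X^i}\le2\delta,\qquad\|V\|_{S^i}\le2\delta,\qquad\|Z_i\|\le\gamma\tau_i/4. \tag{5.2}$$

For $i=0$ we take $U=V=0$.

Assume the claim for $i$, and omit this index. The eigenvalues of $X\circ S$, and hence those of $XS$, lie in $[\tau/4,2\tau]$. In particular, $\|X^{1/2}VX^{1/2}\|\le2\tau\|V\|_S$. With $K$ from Proposition 2.1, we use (2.4) to estimate

$$|\langle K,Z\rangle|=|\operatorname{tr}(KUV)|\le\|X^{-1/2}KX^{1/2}\|\,\|U\|_X\,\|X^{1/2}VX^{1/2}\|\le12\delta^2\tau\|\Delta X\|_X,$$

$$|\langle K,hT\rangle|\le\tfrac32h\sqrt m\,\tau\|\Delta X\|_X=\tfrac18\delta\tau\|\Delta X\|_X.$$

Since $R=-hT-Z$ and $\delta\le1/100$, (2.3) yields

$$\langle\Delta X,\Delta S\rangle+\tfrac14\tau\|\Delta X\|_X^2\le\tfrac14\delta\tau\|\Delta X\|_X.$$

Thus $\|\Delta X\|_X\le\delta$ and $\langle\Delta X,\Delta S\rangle\le\delta^2\tau/16$. By symmetry, $\|\Delta S\|_S\le\delta$.

The whole edge is therefore positive definite, with $X^{i+1}\ge X/2$ and $S^{i+1}\ge S/2$. We have $Z_{i+1}=\Delta X\circ\Delta S$, and (2.1) gives

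$$\|Z_{i+1}\|\le\sqrt\kappa\,\delta^2\tau_i/16\le\gamma\tau_{i+1}/4.$$

So (5.2) holds for $i+1$ with $(U,V)=(\Delta X,\Delta S)$.

At the point of the edge with parameter $\alpha\in[0,1]$, the symmetric product equals

$$(1-\alpha h)T_i+(1-\alpha)Z_i+\alpha^2Z_{i+1}.$$

The sum of the last two terms has non-negative trace, and norm at most $\gamma(1-\alpha h)\tau_i/4$. As $\|T_i-\tau_iI\|_\bullet\le\gamma\tau_i/2$, the point belongs to $\mathcal N_\bullet(\gamma)$. The number of steps follows from $\mu^i\le2\tau_i$. □

**A hard instance.** Let $m\ge3$ and $\lambda\ge1$, and let $E_{ij}$ be the matrix units. We introduce the orthonormal matrices

$$F_0:=\frac1{\sqrt{m-2}}\sum_{j=2}^{m-1}E_{jj},\qquad F_1:=\frac{E_{12}+E_{21}}{\sqrt2},\qquad F_2:=\frac{E_{2m}+E_{m2}}{\sqrt2}.$$

For $U\in\mathcal S_m$, let $u_k:=\langle F_k,U\rangle$, and let $U_\perp$ be the component of $U$ orthogonal to all three. We define $M$ and $C$ by

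$$\langle U,MU\rangle=(u_1/\lambda-u_0)^2+(u_0+\lambda u_2)^2+(\lambda u_2)^2+\|U_\perp\|^2,\qquad C:=E_{11}-E_{mm}.$$

In the variables $(u_0,u_1/\lambda,\lambda u_2)$, the first three terms form a positive definite quadratic form. Its matrix has trace $5$, and the inverse has trace $6$. Hence $\theta\ge1/(6\lambda^2)$ and $\Theta\le5\lambda^2$, so the condition number is at most $30\lambda^4$.

The solution is $\hat X=E_{11}$, $\hat S=E_{mm}$. The equation $V=MU$ reads

$$u_1=\lambda u_0+\lambda^2v_1,\qquad v_0=u_0-\lambda v_1+\lambda u_2,\qquad v_2=\lambda u_0+2\lambda^2u_2,\qquad V_\perp=U_\perp. \tag{5.3}$$

Below, $\mathcal O(\cdot)$ hides factors polynomial in $m$, $\lambda$, $\sigma^{-1}$, $\gamma^{-1}$ and $(1-\gamma)^{-1}$. We let $\mu_*$ be the reciprocal of a sufficiently large polynomial in the same quantities. Progress is measured by the linear function $y:=\langle F_0,X\rangle$.

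**Lemma 5.1.** *Let $a:=\sqrt{(1-\gamma)/6}$. If $(X,S)\in\mathcal N_{-\infty}(\gamma)$ has $\mu\le\mu_*$, then*

$$a\sqrt{m\mu}\le y\le\sqrt{2m\mu}. \tag{5.4}$$

*If $(X',S')$ is a second such point, with $\mu'\le\mu$, then*

$$\big[(X'-X)\circ(S'-S)\big]_{1m}=\tfrac14\lambda^2(y'-y)^2+\mathcal O(\mu^{3/2}). \tag{5.5}$$

*Proof.* Put $U:=X-\hat X$ and $V:=S-\hat S=MU$. Then $\theta\|U\|^2\le\langle U,V\rangle\le m\mu$, so $U,V=\mathcal O(\sqrt\mu)$. The matrix $X\circ S$ is positive definite with trace $m\mu$. Therefore

$$\hat X\circ V+\hat S\circ U=X\circ S-U\circ V=\mathcal O(\mu).$$

Reading off the entries, we see that $V_{1j}$ for $j<m$, $U_{jm}$ for $j>1$, and $U_{1m}+V_{1m}$ are all $\mathcal O(\mu)$. In particular, $v_1,u_2=\mathcal O(\mu)$.

By (5.3), $U$ and $V$ agree in the first and last rows, except at the positions $(1,2)$ and $(m,2)$. The other entries of these rows are thus $\mathcal O(\mu)$ in both matrices. Let $Y\ge0$ be $X$ with its first and last rows and columns set to zero. As $u_0=y$, (5.3) gives

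$$U=Y+\lambda yF_1+\mathcal O(\mu),\qquad V=Y+\lambda yF_2+\mathcal O(\mu). \tag{5.6}$$

It follows that the block of $X\circ S$ with indices $2,\dots,m-1$ equals that of $Y^2$, up to $\mathcal O(\mu^{3/2})$. For $\mu\le\mu_*$, the eigenvalues of this block of $Y$ are therefore at least $\sqrt{(1-\gamma)\mu/2}$, and $\|Y\|^2\le2m\mu$. Since $m-2\ge m/3$, this proves (5.4).

For (5.5), we subtract the expansions (5.6) at the two points and multiply. The only leading term with a $(1,m)$ entry is $\lambda^2(y'-y)^2F_1\circ F_2$, and $[F_1\circ F_2]_{1m}=1/4$. □

By (5.5), a step that changes $y$ creates a large off-diagonal second-order term in $X\circ S$. This term always has the same sign, and the neighbourhoods leave little room for it.

**Theorem 5.3.** *Let $m\ge3$ and $\rho\le(1-\gamma)^2/144$, and let $\kappa$ exceed a constant depending only on $\gamma$. Set $\omega:=1$ for $\bullet\in\{F,2\}$, and $\omega:=m$ for $\bullet=-\infty$. The instance above, with $\lambda=(\kappa/30)^{1/4}$, has condition number at most $\kappa$. For an absolute constant $c_2>0$ and every starting point in $\mathcal N_\bullet(\gamma)$ with $\mu^0\le\mu_*$, the following hold.*

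*(i) With any admissible step lengths, Algorithm 3.1 needs at least*

$$c_2(1-\gamma)(1-\sigma)\frac m\omega\sqrt\kappa\,\log\rho^{-1}$$

*iterations to reach $\mu\le\rho\mu^0$.*

*(ii) Every polygonal path contained in $\mathcal N_\bullet(\gamma)$ that reaches $\mu\le\rho\mu^0$ has at least*

$$c_2\sqrt{(1-\gamma)\frac m\omega}\;\kappa^{1/4}\log\rho^{-1}$$

*edges.*

*Proof.* In $\mathcal N_\bullet(\gamma)$ we have

$$|[X\circ S]_{1m}|\le\omega\mu. \tag{5.7}$$

In (ii) we discard the part of the path before the last point with $\mu=\mu^0$. In both cases we then have $\mu\le\mu_*$ throughout.

Number the iterates or vertices $0,\dots,N$, and let $\ell:=\log(\mu^0/\mu^N)\ge\log\rho^{-1}$. By (5.4) and the assumption on $\rho$,

$$\sum_{i=0}^{N-1}|\log y_{i+1}-\log y_i|\ge\frac\ell2-\frac12\log\frac{12}{1-\gamma}\ge\frac\ell4. \tag{5.8}$$

(i) Put $z_i:=[X^i\circ S^i]_{1m}/\mu^i$. From (3.2), (5.5) and $\mu^{i+1}\ge\sigma\mu^i$ we obtain

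$$\frac{\lambda^2(y_{i+1}-y_i)^2}{4\mu^{i+1}}=z_{i+1}-\frac{(1-\alpha_i)\mu^i}{\mu^{i+1}}\,z_i+\mathcal O\big(\sqrt{\mu^i}\big).$$

The fraction multiplying $z_i$ lies in $[1-\alpha_i,1]$. By (5.1) and the choice of $\mu_*$, the error term is at most $\alpha_i$. By (5.7), the right-hand side is therefore at most $z_{i+1}-z_i+2\omega\alpha_i$.

On the left we use $\min\{y_i,y_{i+1}\}\ge a\sqrt{m\mu^{i+1}}$. Moreover, (3.1) gives $\sum_i\alpha_i\le2\ell/(1-\sigma)$. Summing over $i$, and noting that $\ell\ge1$, we find

$$\frac{a^2\lambda^2m}4\sum_i(\log y_{i+1}-\log y_i)^2\le2\omega+\frac{4\omega\ell}{1-\sigma}\le\frac{6\omega\ell}{1-\sigma}.$$

By (5.8) and the Cauchy–Schwarz inequality, the sum is at least $\ell^2/(16N)$. Hence

$$N\ge\frac{(1-\sigma)a^2\lambda^2m\,\ell}{384\,\omega}.$$

(ii) Parametrise an edge by $[0,1]$, and let $\mu$ be the largest value of the gap measure on it. This value is attained at an end point, because $\langle X,S\rangle$ is convex on $\mathcal F$. Along the edge, $[X\circ S]_{1m}$ is a quadratic polynomial $g$ with $|g|\le\omega\mu$. Its leading coefficient $2g(0)-4g(\frac12)+2g(1)$ is thus at most $8\omega\mu$.

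This coefficient is the left-hand side of (5.5) for the two end points. So $\lambda^2(y'-y)^2/4\le9\omega\mu$, and (5.4) gives

$$|y'-y|\le\xi\max\{y,y'\},\qquad\xi:=\frac6{a\lambda}\sqrt{\frac\omega m}.$$

For $\lambda\ge12/a$ we have $\xi\le1/2$, and the edge changes $\log y$ by at most $2\xi$. By (5.8), $N\ge\ell/(8\xi)$. □

**Remark 5.1** (Exponential complexity)**.** For $m=3$ and $\lambda=2^{j+1/2}$, the data $M$ and $C$ are rational with $O(j)$ bits. For fixed parameters, also $\log\mu_*^{-1}=O(j)$. Since $\mu^{i+1}\ge\sigma\mu^i$, a run that starts above $\mu_*$ must visit $[\sigma\mu_*,\mu_*]$. So $O(j)$ digits of accuracy cost $\Omega(4^j)$ iterations of Algorithm 3.1. Any polygonal path in the neighbourhood needs $\Omega(2^j)$ edges.

**Remark 5.2** (A power of $\eta^{-1}$ is necessary)**.** Take $m=3$, and perturb the instance multiplicatively by $W=\mathrm{Id}+\eta\Gamma$. With probability tending to one as $\eta\to0$, we have $\|W-\mathrm{Id}\|\le\sqrt\eta$. The extreme eigenvalues of $M$ then change by bounded factors. For $\mu\ge\sqrt\eta$ we still get $U,V=\mathcal O(\sqrt\mu)$, and (5.3) holds up to $\mathcal O(\mu)$. This is all that the proofs of Lemma 5.1 and Theorem 5.3 use.

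Now choose $\lambda=\eta^{-s}$, with $s>0$ so small that $\mu_*\ge\eta^{1/4}$. Going from the central point with $\mu=\eta^{1/4}$ to $\varepsilon=\eta^{1/3}$ takes $\Omega(\eta^{-2s})$ iterations, while $L=O(\log\eta^{-1})$. So $\eta^{-1}$ in Theorem 4.1 cannot be replaced by a power of $\log\eta^{-1}$.

**Conclusion.** In the neighbourhoods defined by $X\circ S$, unscaled path following is exponential in the worst case and polynomial in expectation after a small Gaussian perturbation. All our bounds count Newton steps in exact arithmetic from a feasible starting point. We have not optimised the powers of $m$ in Theorem 4.1. Smoothed bounds for infeasible starting points remain open, as does the exact worst-case dependence on $m$ in the long-step neighbourhood.
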